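# Robust MPC based on nominal predictions with exponential tracking of safe references

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) based on nominal predictions is cheap to implement, but its usual stability theorems require a linear law that is robustly admissible around the target. We remove this restriction from the recursive feasibility and input-to-state stability theorems of Alvarado, Krupa, Limon and Alamo, which concern linear systems with measured state, polytopic constraints and bounded additive disturbances. We keep their ingredients, assume a strict version of their terminal conditions, and add one scalar decision variable. From every state of their domain of attraction $\mathcal X_N$, the new controller: (i) tracks exponentially, with linear disturbance gain and no preview, every admissible nominal trajectory whose disturbed one-step successors lie in $\mathcal X_N$, a condition that is necessary for any controller keeping the state in $\mathcal X_N$; (ii) has zero nominal offset at all such setpoints, even those that violate the tightened constraints; and (iii) converges exponentially, for every disturbance sequence, to the trajectory of any given controller that satisfies the constraints. We also give a variant with a terminal equality constraint, which has its own domain and class of references. It is recursively feasible for every stabilizing gain with a strictly admissible tube and every horizon not shorter than the controllability index.

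## 1. Introduction

Constraint tightening allows a robust model predictive controller (RMPC) to be implemented at about the cost of a nominal one. However, the gain chosen to tighten the constraints also limits where the plant can be operated and how well it performs there. This matters in process control, where the best operating point is often on a constraint.

In [2], the tightening is built from the linear quadratic regulator (LQR), and the state converges to the minimal robust positive invariant set of that gain. In [3], the gain is free, and the state converges to the cross section of the corresponding tube.

In [1], Alvarado, Krupa, Limon and Alamo use one gain $K$ for the tightening and another, $K_t$, for the terminal ingredients. They prove recursive feasibility and input-to-state stability (ISS) of the origin on the feasible set $\mathcal X_N$. Three limitations remain. First, the target must satisfy the fully tightened constraints, and their case study shows an offset near a constraint. Second, ISS does not imply that the performance of $K_t$ is recovered under persistent disturbances. Third, their terminal equality constraint is justified exactly only if the disturbance response vanishes within the horizon.

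Other formulations reduce the conservatism of the tightening by optimizing the disturbance response, offline [4] or online [5]. With the online parametrization, whose size is quadratic in the horizon, convergence to the minimal invariant set of the terminal law is obtained in [6]. Robust invariant sets can be avoided by using responses of finite duration [7, 8, 9]. Robust MPC for tracking [10] allows the setpoint to change, but its reachable setpoints lie inside the tightened constraints; see [11, §III-A]. Time-varying references are usually assumed to be periodic or harmonic [11], generated by a known exosystem [12], or strictly admissible and known along the horizon [13].

In this paper we write the state as a convex combination of the reference and a point of $\mathcal X_N$, and apply the tightened constraints only to the second term. The weight of that term is a decision variable, so the tightening vanishes as the reference is approached. The main features of the formulation are:

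- Its optimization problem is that of [1] with one more scalar, and it is feasible on all of $\mathcal X_N$.
- Under a strict version of the terminal conditions of [1], it satisfies one exponential ISS estimate whose constants do not depend on the reference.
- The estimate covers every setpoint and nominal trajectory that can be produced by a controller keeping the state in $\mathcal X_N$. This includes setpoints around which no linear law is admissible.
- It recovers the long-run performance of any given controller that satisfies the constraints, for every admissible choice of $K$.
- If the tube of $K$ is strictly admissible, a terminal equality constraint can be used with no smallness condition on the disturbance response.

Several of our tools are known. Artificial references, and the optimality argument that moves them to the target, come from [14]. Gauges centered at a reference are used in [15], and interpolation between an outer and an inner controller in [16]; both work with explicit invariant sets. Online scaling of terminal sets appears in [17, 18], an internal state driven by past disturbances in [19], and the splitting of a disturbance by magnitude in [20]. Our contribution is the formulation and its uniform estimate, which we have not found in previous work.

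Section 2 states the problem and Section 3 presents the controller. Section 4 discusses the choice of the reference and Section 5 the terminal equality constraint. Section 6 contains three analytical examples and Section 7 the conclusions. The theorems are proved in the appendices.

**Notation:** $\|x\|$ is the Euclidean norm and $\|x\|_P^2=x^\top Px$. The integers from $i$ to $j$ are denoted by $\mathbb Z_i^j$, the unit box of $\mathbb R^M$ by $\mathcal B_M$, and the pseudoinverse of $H$ by $H^\dagger$. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. An infinite Minkowski sum is the closure of the union of its partial sums.

## 2. Problem statement

Consider the controllable system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W=H_W\mathcal B_M. \tag{1}$$

The pair $z(k)=(x(k),u(k))$ must belong to $\mathcal Z=\mathcal X\times\mathcal U$, where $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact convex polytopes with the origin in their interiors. The state is measured, so $w(k)$ is known at time $k+1$. We measure $w\in\mathcal W$ by

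$$|w|_{\mathcal W}=\min\{t\ge0:w\in t\mathcal W\}\le\min\{1,\|H_W^\dagger w\|_\infty\}.$$

At time $k$ the controller receives a reference $z_r(k)=(x_r(k),u_r(k))\in\mathcal Z$, and no information about its future values. The objective is to make $z(k)-z_r(k)$ small while satisfying the constraints. The problem studied in [1] is the case $z_r\equiv0$.

## 3. Proposed robust MPC

We first recall the ingredients of [1]. Given a horizon $N\ge1$ and gains $K$ and $K_t$, let $A_K=A+BK$, $A_t=A+BK_t$ and

$$\mathcal H(0)=\{0\},\qquad \mathcal H(i)=\bigoplus_{j=0}^{i-1}A_K^j\mathcal W,\qquad \mathcal L(N)=A_K^{N-1}\mathcal W. \tag{2}$$

**Assumption 1** (from [1]).

(i) $Q,R,P\succ0$ and $P-A_t^\top PA_t\succeq Q+K_t^\top RK_t$.

(ii) $A_K$ is Schur stable.

(iii) $\Omega$ is a nonempty compact convex set such that

$$A_t\Omega\oplus\mathcal L(N)\subseteq\Omega,\qquad \Omega\subseteq\mathcal X\ominus\mathcal H(N),\qquad K_t\Omega\subseteq\mathcal U\ominus K\mathcal H(N-1).$$

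Assumption 1 implies that the compact set $\mathcal R=\bigoplus_{j\ge0}A_t^j\mathcal L(N)$ satisfies $\mathcal R\subseteq\Omega$ and $K_t\mathcal R\subseteq\mathcal U\ominus K\mathcal H(N-1)$. We ask for these two inclusions to be strict.

**Assumption 2.** $\mathcal R\subset\operatorname{int}\Omega$ and $K_t\mathcal R\subset\operatorname{int}(\mathcal U\ominus K\mathcal H(N-1))$.

The set $\mathcal R$ need not be computed. Since $\mathcal R=A_t\mathcal R\oplus\mathcal L(N)$, it is enough that the first and third inclusions of Assumption 1(iii) hold with the interiors of their right-hand sides. The strict matrix inequalities of [1, §4.3] impose this.

A *plan* $\mathbf y$ consists of states $y_0^x,\dots,y_N^x$ and inputs $y_0^u,\dots,y_{N-1}^u$ with $y_{i+1}^x=Ay_i^x+By_i^u$. We write $y_i=(y_i^x,y_i^u)$. Plans form a vector space $\mathcal V$, on which the usual cost defines a Euclidean norm:

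$$\|\mathbf y\|_V^2=\sum_{i=0}^{N-1}\|y_i\|_\ell^2+\|y_N^x\|_P^2,\qquad \|(x,u)\|_\ell^2=\|x\|_Q^2+\|u\|_R^2. \tag{3}$$

Let $\mathcal F$ be the set of plans satisfying

$$y_i^x\in\mathcal X\ominus\mathcal H(i),\quad y_i^u\in\mathcal U\ominus K\mathcal H(i),\quad i\in\mathbb Z_0^{N-1}, \tag{4a}$$

$$y_N^x\in\Omega\ominus\mathcal L(N). \tag{4b}$$

It is compact and convex, and it contains the zero plan because $0\in\mathcal R\subseteq\Omega$. The controller of [1] minimizes (3) over the plans of $\mathcal F$ that start at the current state. Its domain of attraction is $\mathcal X_N=\{y_0^x:\mathbf y\in\mathcal F\}$.

We use two linear maps. The plan $S\mathbf y$ starts at $y_1^x$ and has inputs $y_1^u,\dots,y_{N-1}^u,K_ty_N^x$. The plan $\Phi w$ starts at $w$, and uses the feedback $K$ in its first $N-1$ steps and $K_t$ in the last one. The controller stores the accumulated response to past disturbances,

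$$\mathbf e(k+1)=S\mathbf e(k)+\Phi w(k),\qquad \mathbf e(0)=0. \tag{5}$$

For a weight $c>0$, the proposed controller solves

$$
\begin{aligned}
J(k)=\min_{\mathbf y\in\mathcal V,\ \theta\in[0,1]}\ &\|\mathbf y-\theta\mathbf e(k)\|_V^2+c\,\theta^2\\
\text{s.t. }\ &y_0^x=x(k)-(1-\theta)x_r(k),\\
&\mathbf y\in\theta\mathcal F,
\end{aligned}\tag{6}
$$

and applies

$$u(k)=(1-\theta^*)u_r(k)+y_0^{u*}. \tag{7}$$

The constraint $\mathbf y\in\theta\mathcal F$ multiplies the right-hand sides of (4) by $\theta$. Thus, (6) is convex, and it is a quadratic program if $\Omega$ is a polytope. Its feasible set is compact and its cost is strictly convex, so it has a unique solution whenever it is feasible. Fixing $\theta=1$ and $\mathbf e=0$ gives the problem of [1].

The results are expressed through two quantities, neither of which is evaluated online:

$$
\begin{aligned}
g(x,r)&=\min\{\theta\in[0,1]:x\in(1-\theta)r+\theta\mathcal X_N\},\\
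\sigma(k)&=g\big(Ax_r(k)+Bu_r(k)+w(k),\ x_r(k+1)\big),
\end{aligned}\tag{8}
$$

where $\min\emptyset=+\infty$. Note that $g(r,r)=0$ for all $r$, and that $g(x,r)\le1$ for all $r$ if $x\in\mathcal X_N$. The *defect* $\sigma(k)$ measures how far the reference is from obeying the disturbed dynamics (1).

**Theorem 1** (Recursive feasibility). *Let Assumption 1 hold. Problem (6) is feasible if and only if $g(x(k),x_r(k))\le1$, and in particular whenever $x(k)\in\mathcal X_N$. Suppose that it is feasible at $k=0$, and that $w(k)\in\mathcal W$, $z_r(k)\in\mathcal Z$ and $\sigma(k)\le1$ for all $k$. Then (6) is feasible and $z(k)\in\mathcal Z$ for all $k$.*

*Proof.* See Appendix A.

The convergence rate depends on two constants of the design.

**Lemma 1.** *Under Assumptions 1 and 2, there are $\varepsilon>0$ and $\kappa\ge1$ such that every $\mathbf e$ generated by (5) with disturbances in $\mathcal W$ satisfies:*

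*(a) $\mathbf e+\mathbf d\in\mathcal F$ for all $\mathbf d\in\mathcal V$ with $\|\mathbf d\|_V\le\varepsilon$.*

*(b) For each $\xi\in\mathcal X_N$ there is $\mathbf p\in\mathcal F$ with $p_0^x=\xi$ and $\|\mathbf p-\mathbf e\|_V\le\kappa\|\xi-e_0^x\|_P$.*

*Proof.* See Appendix B.

Let $q\in(0,1]$ satisfy $qP\preceq Q$, and let $\Delta$ be the diameter of $\mathcal Z$ in the norm $(\|x\|_P^2+\|u\|_R^2)^{1/2}$.

**Theorem 2** (Input-to-state stability about the reference). *Let Assumption 2 and all the hypotheses of Theorem 1 hold. Then, for all $k\ge0$,*

$$\|z(k)-z_r(k)\|_\ell\le C\Big(\rho^k g(x(0),x_r(0))+\sum_{j=0}^{k-1}\rho^{k-1-j}\sigma(j)\Big), \tag{9}$$

*where*

$$\rho=\sqrt{1-\frac q\Gamma}<1,\qquad \Gamma=\kappa^2+\max\Big\{\frac c{\varepsilon^2},\frac{\Delta^2}c\Big\},\qquad C=\sqrt{\Big(1+\frac{\Delta^2}c\Big)(\kappa^2\Delta^2+c)}. \tag{10}$$

*Proof.* See Appendix B.

The constants do not depend on the reference, which may lie on the boundary of $\mathcal Z$ at all times. Any $c>0$ can be used. The choice $c=\varepsilon\Delta$ gives the best rate in (10), with $\Gamma=\kappa^2+\Delta/\varepsilon$. Section 6.1 gives a family of systems for which no controller improves $1-\rho$ by more than a constant factor.

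**Remark 1.** The memory (5) can be removed by taking $\mathbf e\equiv0$. Assumption 2 can then be weakened to the requirement that $\mathcal F$ be a neighborhood of the zero plan in $\mathcal V$. Estimate (9) holds with $\sigma(j)$ replaced by $\sigma(j)+\|\Phi w(j)\|_V/\sqrt{\kappa^2\Delta^2+c}$; see the end of Appendix B.

## 4. Synthesis of the reference

This section gives classes of references for which the condition $\sigma(k)\le1$ holds for every disturbance. Assumptions 1 and 2 are in force throughout. Define the set of *safe pairs*

$$\mathcal Z_N=\{(x,u)\in\mathcal Z:Ax+Bu+w\in\mathcal X_N\ \ \forall w\in\mathcal W\}. \tag{11}$$

If $z_r(k)\in\mathcal Z_N$, then $\sigma(k)\le1$ for any $x_r(k+1)$. Hence the reference can jump freely within $\mathcal Z_N$ without loss of feasibility. By Property 1(i) in Appendix A, the first pair of every plan of $\mathcal F$ is safe. This gives a sufficient test for membership in $\mathcal Z_N$ of the size of a nominal MPC problem.

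No larger set of pairs is available to a controller that keeps the state in $\mathcal X_N$.

**Proposition 1.** *Suppose that a causal controller, started from some initial state, keeps $x(k)\in\mathcal X_N$ and $u(k)\in\mathcal U$ for all $k$ and all disturbance sequences. Then all the pairs that it generates, and all their limit points, belong to $\mathcal Z_N$.*

*Proof.* The pair $z(k)$ does not depend on $w(k)$, and $x(k+1)\in\mathcal X_N$ for each $w(k)\in\mathcal W$. Thus $z(k)\in\mathcal Z_N$. The set $\mathcal Z_N$ is closed. ∎

### 4.1. References that are safe for one step

Fix $\alpha\in[0,1)$. Let $w_\alpha=w$ if $|w|_{\mathcal W}\le\alpha$, and $w_\alpha=\alpha w/|w|_{\mathcal W}$ otherwise.

**Corollary 1.** *Let $x(0)\in\mathcal X_N$. Suppose that $z_r(k)\in\mathcal Z_N$ and $x_r(k+1)=Ax_r(k)+Bu_r(k)+w_\alpha(k)$ for all $k$. Then (6) is always feasible, the constraints are satisfied, and (9) holds with*

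$$\sigma(k)\le\frac{\max\{0,|w(k)|_{\mathcal W}-\alpha\}}{1-\alpha}. \tag{12}$$

*Proof.* If $|w|_{\mathcal W}\le\alpha$, then $\sigma=0$. Otherwise, let $s\in(0,1]$ be the right-hand side of (12) and $\hat w=w/|w|_{\mathcal W}\in\mathcal W$. Then $w=(1-s)w_\alpha+s\hat w$, so

$$Ax_r+Bu_r+w=(1-s)\,x_r(k+1)+s\,(Ax_r+Bu_r+\hat w).$$

The last bracket is in $\mathcal X_N$ by (11), which gives $\sigma\le s$. Theorems 1 and 2 now apply. ∎

With $\alpha=0$, the reference is any nominal trajectory in $\mathcal Z_N$, and $\sigma(k)\le|w(k)|_{\mathcal W}$. With $\alpha>0$, it can be generated by a law that keeps its pairs in $\mathcal Z_N$ under the smaller disturbances $\alpha\mathcal W$. Only the excess over that level then enters the estimate.

### 4.2. Setpoints

**Corollary 2.** *Let $z_s=(x_s,u_s)\in\mathcal Z_N$ satisfy $x_s=Ax_s+Bu_s$, and take $z_r\equiv z_s$. For every $x(0)\in\mathcal X_N$, the constraints are robustly satisfied and*

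$$\|z(k)-z_s\|_\ell\le C\rho^k g(x(0),x_s)+\frac C{1-\rho}\sup_{j\ge0}|w(j)|_{\mathcal W}. \tag{13}$$

*If $\Omega$ is a polytope or $x_s\in\operatorname{int}\mathcal X_N$, there is $\eta>0$ such that $g(x,x_s)\le\|x-x_s\|/\eta$ on $\mathcal X_N$. In that case, (13) is exponential ISS in the usual sense.*

*Proof.* The estimate is Corollary 1 with $\alpha=0$. Note that $x_s\in\mathcal X_N$, since $0\in\mathcal W$. Under either condition of the second claim, there is $\eta>0$ such that

$$x_s+\eta\,\frac{x-x_s}{\|x-x_s\|}\in\mathcal X_N\qquad\forall x\in\mathcal X_N\setminus\{x_s\}.$$

This is clear for an interior point. If $\Omega$ is a polytope, so is $\mathcal X_N$, and we take $\eta$ small enough for the inequalities that are inactive at $x_s$ to hold within distance $\eta$ of it. It follows that $g(x,x_s)\le\min\{1,\|x-x_s\|/\eta\}$. ∎

The condition $x_s\in\operatorname{int}\mathcal X_N$ is automatic if $\mathcal W$ has an interior point. It also holds for $z_s=0$, by Lemma 1(a). That case gives the conclusions of [1, Theorems 1 and 2] for the present controller, on the same domain. By Proposition 1, Corollary 2 covers every setpoint at which a controller keeping the state in $\mathcal X_N$ can have zero nominal offset.

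### 4.3. References generated by another controller

Suppose that a preferred controller, possibly nonlinear or dynamic, satisfies the constraints from one initial state $x_r(0)$. We simulate it on a copy of (1) driven by the reconstructed disturbance, and use its trajectory as the reference.

**Corollary 3.** *Let $x(0)\in\mathcal X_N$. Suppose that $z_r(k)\in\mathcal Z$ and $x_r(k+1)=Ax_r(k)+Bu_r(k)+w(k)$ for all $k$. Then (6) is always feasible, the constraints are satisfied, and*

$$\|z(k)-z_r(k)\|_\ell\le C\rho^k.$$

*For any cost $f$ that is $L$-Lipschitz on $\mathcal Z$ in the norm $\|\cdot\|_\ell$,*

$$\sum_{k\ge0}|f(z(k))-f(z_r(k))|\le\frac{LC}{1-\rho}.$$

*Proof.* Apply Theorems 1 and 2 with $\sigma\equiv0$, and sum the geometric series. ∎

Here the reference and the state may leave $\mathcal X_N$, so constraint satisfaction relies on the admissibility of the preferred controller.

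For example, take $x_r(0)=0$ and let $u_r$ be given by the LQR. The hypothesis holds if the minimal robust positive invariant set of the LQR satisfies the state and input constraints, even without margin. For independent, identically distributed disturbances of zero mean, the proposed controller then attains the optimal average cost of the unconstrained problem. It does so from all of $\mathcal X_N$, so $K$ can be tuned for the domain of attraction at no long-run cost.

**Remark 2.** Assumption 2 cannot be omitted from Corollary 3. Consider $x^+=x+u+w$ with $|x|\le2$ and $|u|,|w|\le1$. Assumption 1 holds with $K=K_t=-1$, $P=Q+R$, $N=2$ and $\Omega=\{0\}$, and $\mathcal X_N=[-1,1]$. For $w\equiv1$, the reference $z_r\equiv(0,-1)$ satisfies the hypotheses of the corollary. However, $x(0)=1$ gives $x(k)\ge1$ for all admissible inputs.

## 5. Using a terminal equality constraint

In [1, §5] it is proposed to replace (4b) by $y_N^x=0$ when $A_K^{N-1}$ is negligible compared with the tolerance of the solver. Section 6.3 shows that exact recursive feasibility can then fail for arbitrarily long horizons. We restore it by letting the terminal point move with the disturbance. To our recollection, a similar device has been used in robust economic MPC by Bayer, Müller and Allgöwer, and we do not claim it as new by itself.

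Set $K_t=K$ in the definitions of $S$ and $\Phi$, and let $\mathcal H_\infty=\bigoplus_{j\ge0}A_K^j\mathcal W$. The controller now stores a vector $e(k)\in\mathbb R^n$, with $e(0)=0$. It solves (6) with $\mathbf e(k)=\Phi e(k)$, the constraints (4a) scaled by $\theta$, and the terminal constraint

$$y_N^x=\theta A_K^Ne(k). \tag{14}$$

The control law is (7). This is a quadratic program that needs no terminal set or terminal cost.

Let $\mathcal F^0$ be the set of plans that satisfy (4a) and $y_N^x=0$. Let $\mathcal X_N^0$ be the set of their initial states, and define $g^0$ as in (8) with $\mathcal X_N^0$ in place of $\mathcal X_N$. We consider two kinds of references.

- **Case A.** $z_r(k)\in\mathcal Z$ and $x_r(k+1)=Ax_r(k)+Bu_r(k)+w(k)$. We set $s(k)=0$ and $e(k+1)=A_Ke(k)+w(k)$.
- **Case B.** Each $z_r(k)$ is the first pair of some plan of $\mathcal F^0$, and $x_r(k+1)=Ax_r(k)+Bu_r(k)$. We set $s(k)=\min\{1,\|H_W^\dagger w(k)\|_\infty\}$ and
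$$e(k+1)=\frac{\theta^*A_Ke(k)+w(k)}{\theta^*+(1-\theta^*)s(k)},$$
with $e(k+1)=0$ if the denominator vanishes.

**Theorem 3** (Terminal equality constraint). *Let $Q,R\succ0$, $c>0$, and let $A_K$ be Schur stable with $\mathcal H_\infty\subset\operatorname{int}\mathcal X$ and $K\mathcal H_\infty\subset\operatorname{int}\mathcal U$. Let $N$ be at least the controllability index of $(A,B)$. Then there are $C_0>0$ and $\rho_0\in(0,1)$, independent of the reference, with the following property. In Cases A and B, for every $x(0)\in\mathcal X_N^0$ and every disturbance sequence in $\mathcal W$, the problem is always feasible, $z(k)\in\mathcal Z$, and*

$$\|z(k)-z_r(k)\|_\ell\le C_0\Big(\rho_0^k\,g^0(x(0),x_r(0))+\sum_{j=0}^{k-1}\rho_0^{k-1-j}s(j)\Big).$$

*Proof.* See Appendix C.

Case B includes $z_r\equiv0$. Regulation is therefore guaranteed on the whole feasible set of the terminal equality problem of [1], with its tightening unchanged.

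## 6. Case study

The following examples are solved analytically. They address, in order, the three limitations described in the introduction.

### 6.1. A setpoint at the input limit

Let $a\in(0,1)$ and $x_s=1/(1-a)$, and consider

$$x^+=ax+u+w,\qquad |x|\le x_s+\tfrac12,\quad |u|\le1,\quad |w|\le\tfrac12.$$

The largest admissible equilibrium is $z_s=(x_s,1)$. Take $Q=R=1$, $K=K_t=-a$, $P=1+a^2$, $\Omega=[-\frac12,\frac12]$ and $N=1+\lceil2x_s\rceil$. Then $\mathcal L(N)=\mathcal R=\{0\}$, and Assumptions 1 and 2 hold. For $i\ge1$, the tightened constraints are $|y_i^x|\le x_s$ and $|y_i^u|\le1-a/2$.

From $x_s+\frac12$, the input $-1$ leads to $x_s-2+a/2\in[-x_s,x_s]$. Inputs of modulus at most $\frac12$ then bring the state to zero in $\lceil2x_s\rceil$ steps. Scaling this plan shows that $\mathcal X_N=\mathcal X$. Hence $z_s\in\mathcal Z_N$, and Corollary 2 gives exponential ISS of $z_s$ on the whole of $\mathcal X$.

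Now consider any stabilizing linear law, static or dynamic, that is robustly admissible around the equilibrium with state $x_s-o$. Its summable impulse responses satisfy $\phi_0=1$ and $\phi_{i+1}=a\phi_i+\psi_i$. Summing over $i$ gives

$$1\le(1-a)\|\phi\|_1+\|\psi\|_1.$$

The upper bounds on the state and the input require $\|\phi\|_1\le2o+1$ and $\|\psi\|_1\le2(1-a)o$. Therefore

$$o\ge a\,x_s/4.$$

The stability theorems of [1–5, 10] need such a law around the target. For $a=0.9$, no choice of their ingredients covers a setpoint above $7.75$, whereas the proposed controller reaches $10$.

This example also shows that the order of the rate (10) cannot be improved in general. Here $\mathbf e(k)=\Phi w(k-1)$ for $k\ge1$, so $|e_0^x|\le\frac12$ and $\|\mathbf e\|_V\le1$. The proof of Lemma 1 gives $\varepsilon=\frac12$, and gives (b) with constant $1$ when $\|\xi-e_0^x\|_P\le\frac12$. Otherwise, $|\xi|\le2\|\xi-e_0^x\|_P$, and the scaled plan above has norm at most $\sqrt{2N}|\xi|$. Thus $\kappa=2\sqrt{2N}+2$ is valid.

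Since $q$ can be taken as $\frac12$ and $\Delta=O(x_s)$, the choice $c=\varepsilon\Delta$ gives $1-\rho\ge c_0(1-a)$ for an absolute constant $c_0>0$. On the other hand, if $x(0)=0$ and $w\equiv0$, every admissible input sequence leaves $x_s-x(k)\ge a^kx_s$. No controller can therefore have $1-\rho>1-a$.

### 6.2. Comparison of average costs

Let $\lambda\in(0,1)$, $\delta\in(\frac45,1)$ and $\eta=1-\delta$, and consider

$$x^+=x+u+w,\qquad |x|\le1/\lambda,\quad |u|\le1,\quad |w|\le\delta.$$

For $Q=1$ and $R=(1-\lambda)/\lambda^2$, the LQR has $P=1/\lambda$ and $K_t=-\lambda$. Assumptions 1 and 2 hold with $K=-1$, $N=2$ and $\Omega=[-\eta,\eta]$. Let the disturbances be independent and equal to $\pm\delta$ with equal probability.

Started at the origin, the LQR satisfies $|x_r|\le\delta/\lambda$ and $|u_r|\le\delta$. By Corollary 3, the proposed controller attains its average cost $P\delta^2$.

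Every plan of $\mathcal F$ has $|y_1^x|\le2\eta$. The controller of [1] thus has $|x(k)|\ge\delta-2\eta$ and $|u(k)|\ge\delta-4\eta$ for all $k\ge1$. Its average cost is larger by a factor of at least

$$\frac{1-\lambda}{\lambda}\Big(1-\frac{4\eta}{\delta}\Big)^2.$$

This factor exceeds $90$ for $\lambda=\eta=0.01$, and it is unbounded as $\lambda\to0$. In this scalar system the loss could be avoided by retuning $K$. The example shows that the guarantee of Corollary 3, which holds for every admissible $K$, fails for the controller of [1].

### 6.3. A fixed terminal equality constraint

Consider

$$x_{(1)}^+=x_{(2)}+w,\qquad x_{(2)}^+=2x_{(1)}+u,$$

with $\|x\|_\infty\le2$, $|u|\le1$, $|w|\le\frac14$ and $K=[-\frac32,\ 0]$. Then $A_K^2=\frac12I$, $\mathcal H_\infty=[-\frac12,\frac12]\times[-\frac14,\frac14]$ and $K\mathcal H_\infty=[-\frac34,\frac34]$. Theorem 3 applies for every $N\ge2$.

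Let $N=2l$, and let $b_i$ be the tightened input bounds, which satisfy $b_{2j}-b_{2j+1}=\frac38\,2^{-j}$. Along a plan that ends at the origin and has $|y_i^u|\le1$, both state components have modulus less than $1$, so the state constraints are inactive. Solving the dynamics backwards gives $\mathcal X_N^0=[-m_1,m_1]\times[-m_2,m_2]$, where

$$m_1=\sum_{j=0}^{l-1}2^{-j-1}b_{2j},\qquad m_2=\sum_{j=0}^{l-1}2^{-j-1}b_{2j+1},\qquad m_1-m_2=\tfrac14(1-4^{-l}).$$

From the state $(0,m_2)$, the disturbance $w=\frac14$ gives $x_{(1)}^+>m_1$ for any input. The problem with $y_N^x=0$ thus fails to be recursively feasible for every even horizon, although by an amount that tends to zero with $N$.

## 7. Conclusions

One additional scalar extends the guarantees of [1] from the origin to every setpoint and nominal trajectory compatible with the same domain of attraction, provided that the terminal conditions hold strictly. The same estimate shows that the controller converges to the trajectory of any given admissible controller under persistent disturbances. A moving terminal point gives exact guarantees with a terminal equality constraint.

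The class of references is maximal relative to $\mathcal X_N$, which may be smaller than the maximal robust control invariant set. The reference must be supplied to the controller, and we make no claim of optimality for the transient cost.

## Appendix A. Proof of recursive feasibility

Let $Ga$ be the plan that starts at $a$ and uses the feedback $K_t$. The first claim below is the candidate argument of [1], and the other two are standard.

**Property 1.** *Under Assumption 1:*

*(i) $S\mathbf y+\Phi w\in\mathcal F$ for all $\mathbf y\in\mathcal F$ and $w\in\mathcal W$.*

*(ii) $\|S\mathbf d\|_V^2\le\|\mathbf d\|_V^2-\|d_0\|_\ell^2$ for all $\mathbf d\in\mathcal V$.*

*(iii) $\|Ga\|_V\le\|a\|_P$ for all $a\in\mathbb R^n$.*

*Proof.* For $i\le N-2$, the $i$-th pair of $S\mathbf y+\Phi w$ is $(y_{i+1}^x+A_K^iw,\ y_{i+1}^u+KA_K^iw)$. It satisfies (4a) because $\mathcal H(i+1)=\mathcal H(i)\oplus A_K^i\mathcal W$. The pair of index $N-1$ is $(\xi,K_t\xi)$, where $\xi=y_N^x+A_K^{N-1}w\in\Omega$, and the last state is $A_t\xi$. These satisfy (4) by Assumption 1(iii). Claim (ii) follows by applying Assumption 1(i) at $d_N^x$, and claim (iii) by summing it along $Ga$. ∎

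*Proof of Theorem 1.* A value $\theta$ is feasible in (6) if and only if $x-(1-\theta)x_r\in\theta\mathcal X_N$. This proves the first claim.

Let $(\mathbf y,\theta)$ be optimal at time $k$. We omit the argument $k$ and mark values at time $k+1$ with a superscript $+$. By (6) and (7),

$$z=(1-\theta)z_r+y_0\in(1-\theta)\mathcal Z\oplus\theta\mathcal Z=\mathcal Z, \tag{A.1}$$

and hence

$$x^+=(1-\theta)(Ax_r+Bu_r+w)+y_1^x+\theta w. \tag{A.2}$$

Since $\sigma\le1$, there is $\xi\in\mathcal X_N$ with $Ax_r+Bu_r+w=(1-\sigma)x_r^++\sigma\xi$. Take any $\mathbf p\in\mathcal F$ starting at $\xi$, and define

$$\tau=(1-\theta)\sigma,\qquad \hat\theta=\theta+\tau,\qquad \hat{\mathbf y}=S\mathbf y+\theta\Phi w+\tau\mathbf p. \tag{A.3}$$

We have $\hat\theta\in[0,1]$ and $1-\hat\theta=(1-\theta)(1-\sigma)$. Property 1(i) and convexity give $\hat{\mathbf y}\in\theta\mathcal F\oplus\tau\mathcal F=\hat\theta\mathcal F$. Finally, (A.2) gives

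$$x^+=(1-\hat\theta)x_r^++\tau\xi+y_1^x+\theta w=(1-\hat\theta)x_r^++\hat y_0^x.$$

Thus $(\hat{\mathbf y},\hat\theta)$ is feasible at time $k+1$, and the result follows by induction. ∎

## Appendix B. Proof of input-to-state stability

*Proof of Lemma 1.* By Assumption 2, there is $\eta>0$ such that the closed $\eta$-neighborhoods of $\mathcal R$ and $K_t\mathcal R$ lie in $\Omega$ and $\mathcal U\ominus K\mathcal H(N-1)$, respectively.

From (5), $\mathbf e(k)=\sum_{j=0}^{k-1}S^j\Phi w(k-1-j)$. If $i+j\le N-2$, the $i$-th state of $S^j\Phi w$ is $A_K^{i+j}w$, and its input is $K$ times this state. If $i+j\ge N-1$, the state is $A_t^{i+j-N+1}A_K^{N-1}w$, and the gain is $K_t$. Grouping these two kinds of terms, for $i\le N-1$ we obtain

$$e_i^x=h_i+t_i,\qquad e_i^u=Kh_i+K_tt_i,\qquad h_i+\mathcal H(i)\subseteq\mathcal H(N-1),\qquad t_i\in\mathcal R.$$

Likewise, $e_N^x+\mathcal L(N)\subseteq\mathcal R$.

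Take $\varepsilon=\eta\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}^{1/2}$. Since $P\succeq Q$, all the states and inputs of a plan with $\|\mathbf d\|_V\le\varepsilon$ have Euclidean norm at most $\eta$. Consequently,

$$
\begin{aligned}
e_i^x+d_i^x+\mathcal H(i)&\subseteq\mathcal H(N-1)\oplus\Omega\subseteq\mathcal X,\\
e_i^u+d_i^u+K\mathcal H(i)&\subseteq K\mathcal H(N-1)\oplus(\mathcal U\ominus K\mathcal H(N-1))\subseteq\mathcal U,\\
e_N^x+d_N^x+\mathcal L(N)&\subseteq\Omega.
\end{aligned}
$$

This proves (a).

For (b), let $a=\xi-e_0^x$. If $\|a\|_P\le\varepsilon$, the plan $\mathbf p=\mathbf e+Ga$ is in $\mathcal F$ by (a) and Property 1(iii), and $\|\mathbf p-\mathbf e\|_V\le\|a\|_P$. Otherwise, any $\mathbf p\in\mathcal F$ starting at $\xi$ satisfies $\|\mathbf p-\mathbf e\|_V\le D\le(D/\varepsilon)\|a\|_P$, where $D$ is the diameter of $\mathcal F$. Thus $\kappa=\max\{1,D/\varepsilon\}$ is always a valid choice. ∎

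The next proposition bounds the whole optimal cost, including the term $c\theta^2$, by the part that the shift removes.

**Proposition 2.** *Let Assumption 1 hold, let $\mathbf e$ satisfy (a) and (b) of Lemma 1, and let $x_r\in\mathcal X$. If $(\mathbf y,\theta)$ is optimal in (6) and $\mathbf d=\mathbf y-\theta\mathbf e$, then $J\le\Gamma\|d_0^x\|_P^2$.*

*Proof.* If $\theta=0$, then $\mathbf y=0$ and $J=0$. Suppose that $\theta>0$, and let $a=d_0^x$. In the variables $(\mathbf d,\theta)$, the cost is $\|\mathbf d\|_V^2+c\theta^2$ and the constraints are

$$d_0^x=x-x_r-\theta(e_0^x-x_r),\qquad \mathbf e+\mathbf d/\theta\in\mathcal F,\qquad \theta\le1. \tag{B.1}$$

Apply (b) to $\xi=e_0^x+a/\theta\in\mathcal X_N$. The pair $(\theta(\mathbf p-\mathbf e),\theta)$ satisfies (B.1), so optimality gives

$$\|\mathbf d\|_V\le\kappa\|a\|_P. \tag{B.2}$$

If $\|a\|_P\ge\varepsilon\theta$, then $c\theta^2\le(c/\varepsilon^2)\|a\|_P^2$, and the claim follows from (B.2).

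If $\|a\|_P<\varepsilon\theta$, then $(Ga,\theta)$ satisfies (B.1) by (a). Optimality gives $\|\mathbf d\|_V\le\|a\|_P<\varepsilon\theta$. For all small $t>0$, the pair

$$\big(\mathbf d+t\,G(e_0^x-x_r),\ \theta-t\big)$$

therefore also satisfies (B.1), again by (a). The derivative of its cost at $t=0$ must be nonnegative. Since $e_0^x,x_r\in\mathcal X$, this yields

$$c\theta\le\langle\mathbf d,G(e_0^x-x_r)\rangle_V\le\|a\|_P\,\|e_0^x-x_r\|_P\le\Delta\|a\|_P.$$

Hence $c\theta^2\le(\Delta^2/c)\|a\|_P^2$, and the claim again follows from (B.2). ∎

*Proof of Theorem 2.* Let $b=\sqrt{\kappa^2\Delta^2+c}$, and keep the notation of the previous proofs. Property 1(ii) and Proposition 2 give

$$\|S\mathbf d\|_V^2+c\theta^2\le J-q\|d_0^x\|_P^2\le\rho^2J. \tag{B.3}$$

In (A.3), choose $\mathbf p$ by applying Lemma 1(b) to $\mathbf e^+$, so that $\|\mathbf p-\mathbf e^+\|_V\le\kappa\Delta$. By (5), the term $\theta\Phi w$ cancels in the deviation of the candidate:

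$$\hat{\mathbf y}-\hat\theta\mathbf e^+=S\mathbf d+\tau(\mathbf p-\mathbf e^+). \tag{B.4}$$

We apply the triangle inequality for the norm $(\|\mathbf d\|_V^2+c\theta^2)^{1/2}$ on $\mathcal V\times\mathbb R$. Since the candidate is feasible and $\tau\le\sigma$, (B.3) and (B.4) give

$$\sqrt{J(k+1)}\le\rho\sqrt{J(k)}+b\,\sigma(k). \tag{B.5}$$

At time zero, let $\gamma=g(x(0),x_r(0))$ and write $x(0)=(1-\gamma)x_r(0)+\gamma\xi$ with $\xi\in\mathcal X_N$. If $\mathbf p$ is given by Lemma 1(b), then $(\gamma\mathbf p,\gamma)$ is feasible, so

$$\sqrt{J(0)}\le b\,\gamma. \tag{B.6}$$

Finally, (A.1) gives $z-z_r=d_0+\theta(e_0-z_r)$, where $e_0,z_r\in\mathcal Z$. By $Q\preceq P$ and the Cauchy–Schwarz inequality,

$$\|z-z_r\|_\ell\le\|\mathbf d\|_V+\Delta\theta\le\sqrt{1+\Delta^2/c}\,\sqrt J. \tag{B.7}$$

Iterating (B.5) and using (B.6) and (B.7) proves (9). ∎

In the setting of Remark 1, claim (a) of Lemma 1 holds for $\mathbf e=0$ by hypothesis, and (b) follows from it as before. The only change is an additional term $\theta\Phi w$ in (B.4), which adds at most $\|\Phi w\|_V$ to the right-hand side of (B.5).

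## Appendix C. Proof for the terminal equality constraint

*Proof of Theorem 3.* Since $K_t=K$, we have $S\Phi=\Phi A_K$. Consider the compact convex set

$$\mathcal G=\{(\mathbf y,e)\in\mathcal V\times\mathcal H_\infty:\ \mathbf y\text{ satisfies (4a)},\ y_N^x=A_K^Ne\}.$$

For $e\in\mathcal H_\infty$, the stage and terminal constraints of the problem state that $(\mathbf y,\theta e)\in\theta\mathcal G$.

We first show that, for each $w\in\mathcal W$, the set $\mathcal G$ is invariant under

$$T_w(\mathbf y,e)=(S\mathbf y+\Phi w,\ A_Ke+w).$$

Clearly $e'=A_Ke+w\in\mathcal H_\infty$. The stages $i\le N-2$ are treated as in Property 1(i). The last pair of the new plan is $(A_K^{N-1}e',KA_K^{N-1}e')$, and its final state is $A_K^Ne'$. The last pair satisfies (4a) because

$$A_K^i\mathcal H_\infty\oplus\mathcal H(i)=\mathcal H_\infty,\qquad i\ge0. \tag{C.1}$$

Next we prove recursive feasibility. At time zero, $\theta=1$ is feasible because $e(0)=0$ and $x(0)\in\mathcal X_N^0$. Let $e\in\mathcal H_\infty$, and let $(\mathbf y,\theta)$ be optimal at time $k$. Relations (A.1) and (A.2) still hold. Put $\tau=(1-\theta)s$ and $\hat\theta=\theta+\tau$.

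In Case B, write $w=s\hat w$ with $\hat w\in\mathcal W$. Take $\mathbf p\in\mathcal F^0$ with $p_0=z_r$, so that $p_1^x=x_r^+$. In Case A, where $\tau=0$, take $\mathbf p=0$ and $\hat w=0$. Define

$$\hat{\mathbf y}=S\mathbf y+\theta\Phi w+\tau(S\mathbf p+\Phi\hat w).$$

In both cases the update of $e$ satisfies

$$\hat\theta e^+=\theta(A_Ke+w)+\tau\hat w. \tag{C.2}$$

Invariance and convexity of $\mathcal G$ then give $(\hat{\mathbf y},\hat\theta e^+)\in\hat\theta\mathcal G$. This implies $e^+\in\mathcal H_\infty$ if $\hat\theta>0$. If $\hat\theta=0$, the same inclusion follows directly from the update.

It remains to check the initial condition. In Case A, (A.2) already reads $x^+=(1-\hat\theta)x_r^++\hat y_0^x$. In Case B, $\tau\hat w=(1-\theta)w$, and so

$$(1-\hat\theta)x_r^++\hat y_0^x=(1-\theta)x_r^++y_1^x+w=x^+.$$

Thus $(\hat{\mathbf y},\hat\theta)$ is feasible at time $k+1$.

We now prove the estimate. By (14), the deviation $\mathbf d=\mathbf y-\theta\Phi e$ belongs to $\mathcal V_0=\{\mathbf d\in\mathcal V:d_N^x=0\}$. On this subspace the terminal cost vanishes and $\|S\mathbf d\|_V^2=\|\mathbf d\|_V^2-\|d_0\|_\ell^2$.

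Redefine $Ga$ as the plan of least norm in $\mathcal V_0$ that starts at $a$. It exists by the assumption on $N$, and it is linear in $a$. Define $P\succeq Q$ by $\|a\|_P=\|Ga\|_V$, and take $q$ and $\Delta$ as in Section 3 for this $P$.

By (C.1) and the strict admissibility of $\mathcal H_\infty$, there is $\varepsilon>0$ such that $(\Phi e+\mathbf d,e)\in\mathcal G$ for all $e\in\mathcal H_\infty$ and all $\mathbf d\in\mathcal V_0$ with $\|\mathbf d\|_V\le\varepsilon$. Let

$$D=\max\{\|\mathbf y-\Phi e\|_V:(\mathbf y,e)\in\mathcal G\},\qquad \kappa=\max\{1,D/\varepsilon\}.$$

The proofs of Lemma 1(b) and Proposition 2 now apply with $\mathcal F$ replaced by $\{\mathbf y:(\mathbf y,e)\in\mathcal G\}$, since all the deviations used in them belong to $\mathcal V_0$. Hence (B.3) holds with the constant $\rho_0<1$ given by (10).

By (C.2), the deviation of the candidate is

$$\hat{\mathbf y}-\hat\theta\Phi e^+=S\mathbf d+\tau S\mathbf p,\qquad \|S\mathbf p\|_V\le\|\mathbf p\|_V\le D.$$

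With $b_0=\sqrt{D^2+c}$, the arguments leading to (B.5) and (B.6) give

$$\sqrt{J(k+1)}\le\rho_0\sqrt{J(k)}+b_0\,s(k),\qquad \sqrt{J(0)}\le b_0\,g^0(x(0),x_r(0)).$$

Inequality (B.7) holds because $(e,Ke)\in\mathcal Z$. The claim follows with $C_0=b_0\sqrt{1+\Delta^2/c}$. ∎

## References

[1] I. Alvarado, P. Krupa, D. Limon, T. Alamo, Tractable robust MPC design based on nominal predictions, Journal of Process Control (2022); arXiv:2104.06088.

[2] L. Chisci, J. A. Rossiter, G. Zappa, Systems with persistent disturbances: predictive control with restricted constraints, Automatica 37 (2001) 1019–1028.

[3] D. Q. Mayne, M. M. Seron, S. V. Raković, Robust model predictive control of constrained linear systems with bounded disturbances, Automatica 41 (2005) 219–224.

[4] A. Parsi, P. Anagnostaras, A. Iannelli, R. S. Smith, Computationally efficient robust MPC using optimized constraint tightening, arXiv:2204.02142 (2022).

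[5] P. J. Goulart, E. C. Kerrigan, J. M. Maciejowski, Optimization over state feedback policies for robust control with constraints, Automatica 42 (2006).

[6] C. Wang, C.-J. Ong, M. Sim, Convergence properties of constrained linear system under MPC control law using affine disturbance feedback, Automatica 45 (2009).

[7] A. Richards, J. How, Robust stable model predictive control with constraint tightening, American Control Conference, 2006.

[8] J. Sieber, A. Zanelli, S. Bennani, M. N. Zeilinger, System level disturbance reachable sets and their application to tube-based MPC, European Journal of Control (2022); arXiv:2111.03564.

[9] G. Schildbach, Deadbeat robust model predictive control: robustness without computing robust invariant sets, arXiv:2311.06880 (2023).

[10] D. Limon, I. Alvarado, T. Alamo, E. F. Camacho, Robust tube-based MPC for tracking of constrained linear systems with additive disturbances, Journal of Process Control 20 (2010).

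[11] P. Krupa, J. Köhler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, D. Limon, Model predictive control for tracking using artificial references: fundamentals, recent results and practical implementation, IEEE Conference on Decision and Control, 2024; arXiv:2406.06157.

[12] Model predictive control for tracking bounded references with arbitrary dynamics, arXiv:2503.20490 (2025).

[13] E. Milios, K. P. Wabersich, F. Berkel, L. Schwenkel, Stability mechanisms for predictive safety filters, arXiv:2404.05496 (2024).

[14] D. Limon, I. Alvarado, T. Alamo, E. F. Camacho, MPC for tracking piecewise constant references for constrained linear systems, Automatica 44 (2008).

[15] F. Blanchini, S. Miani, Any domain of attraction for a linear constrained system is a tracking domain of attraction, SIAM Journal on Control and Optimization 38 (2000).

[16] H.-N. Nguyen, P.-O. Gutman, S. Olaru, M. Hovd, Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints, Automatica 49 (2013).

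[17] D. Simon, J. Löfberg, T. Glad, Reference tracking MPC using dynamic terminal set transformation, IEEE Transactions on Automatic Control 59 (2014).

[18] J. Köhler, M. A. Müller, F. Allgöwer, A nonlinear tracking model predictive control scheme for dynamic target signals, Automatica (2020); arXiv:1911.03304.

[19] L. Hewing, K. P. Wabersich, M. N. Zeilinger, Recursively feasible stochastic model predictive control using indirect feedback, Automatica 119 (2020).

[20] J. Yu, D. Ho, Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach, American Control Conference, 2020.
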